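# A short proof of the approximation scheme for the single node service provision problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computing node of limited capacity offers subservices. Each subservice consumes a fixed amount of capacity when it is installed, and one further unit for every unit of demand it meets. Dye, Stougie and Tomasgard showed that profit maximization on a single node, with $n$ subservices and non-negative integer data, admits a fully polynomial-time approximation scheme using $O(n^2/\varepsilon)$ arithmetic operations. We give a short, self-contained proof of this result with the same bound. One Lipschitz inequality for the optimal value replaces the structural analysis of optimal solutions. Combined with Sahni's interval partitioning, it yields the scheme without an LP relaxation, a preliminary constant-factor approximation or any scaling of the data.

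**Keywords:** service provision, knapsack problem, set-up weights, approximation scheme, dynamic programming, interval partitioning.

## 1 Introduction

Services in a distributed telecommunication network are assembled from software components, called subservices, that run on computing nodes. An installed subservice occupies part of a node even when it is idle. A provider must therefore divide the capacity between installing subservices and meeting demand for them. Dye, Stougie and Tomasgard [2] introduced this optimization problem. For a single node they proved NP-hardness and gave a fully polynomial-time approximation scheme (fptas) with running time $O(n^2/\varepsilon)$. The subject of this paper is a simpler proof of the latter result.

What separates the problem from the knapsack problem is that a demand may be met in part. The proof in [2] deals with this in five steps.

1. A basic solution argument gives an optimum with at most one partly met demand.
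2. An exchange argument locates that demand in the order of unit profits.
3. A minimal counterexample argument handles ties in this order and justifies a dynamic program.
4. The LP relaxation and a greedy heuristic estimate the optimal value within a factor 2.
5. The estimate is used to scale and round the profits.

Goldberg, Poss and Marmor [3] recently obtained the same bound for an equivalent convex knapsack problem. Their proof follows the same plan; see Observation 2, Lemma 2, Theorem 3 and Section 4.3 of [3].

We replace steps 1–3 by one observation: taking away $h$ units of capacity costs at most $h$ times the largest available unit profit. There is then no partly met demand to identify, and ties need no attention. We replace steps 4 and 5 by thinning a list of feasible solutions. The precision of the thinning is set by the best profit currently on the list, which is automatically a lower bound on the optimum. Section 2 states the model, Section 3 contains the whole proof, and Section 4 closes with some remarks.

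Both ingredients of the algorithm are known. Ordering by unit profit, and then either skipping a subservice or serving it as far as possible, is the dynamic program of [2]. The thinning rule is the interval partitioning method of Sahni [8], an alternative to the profit scaling of Ibarra and Kim [5] and Lawler [6]. The contribution here is their combination and its short analysis through the value function. Among related models, McLay and Jacobson [7] give an fptas for the bounded knapsack problem with set-up weights and values. The schemes in [1, 4] treat fixed charge problems by enumerating the partly used item. No result from these papers is used in our proof.

## 2 The model

We first fix the notation and then relate the problem to two knapsack problems.

### 2.1 Mathematical formulation

The node has capacity $s$. Subservice $j=1,\dots,n$ has demand $d_j$, installation requirement $r_j$ and profit $q_j$ per unit of demand met. All these data are non-negative integers. The variable $z_j$ indicates whether subservice $j$ is installed, and $x_j$ is the amount of its demand that is met. The single node service provision problem is

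$$
\begin{aligned}
Z^{OPT}=\max\quad & \sum_{j=1}^n q_jx_j\\
\text{s.t.}\quad & \sum_{j=1}^n (r_jz_j+x_j)\le s,\\
& 0\le x_j\le d_jz_j,\quad z_j\in\{0,1\},\qquad j=1,\dots,n.
\end{aligned}
\tag{1}
$$

We number the subservices so that $q_1\ge q_2\ge\dots\ge q_n$, breaking ties arbitrarily.

### 2.2 Relationship to other problems

Requiring $x_j=d_jz_j$ turns (1) into a 0-1 knapsack problem. Without this requirement, assigning capacity $y_j\in[0,r_j+d_j]$ to subservice $j$ allows a profit of $q_j\max\{0,y_j-r_j\}$. In the variables $y_j$, problem (1) is the two-piece convex knapsack problem of [3].

## 3 A fully polynomial-time approximation scheme

Subsection 3.1 shows that two choices per subservice suffice. Subsection 3.2 shows that few of the resulting solutions have to be remembered.

### 3.1 A recursion

For $0\le j\le n$ and real $c\ge0$, let $V_j(c)$ be the optimal value of (1) when the capacity is $c$ and only the subservices $j+1,\dots,n$ are available. Thus $V_0(s)=Z^{OPT}$ and $V_n(c)=0$, and each $V_j$ is non-negative and non-decreasing. These functions serve only in the analysis and are never computed.

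**Lemma 1** *For $1\le j\le n$ and $c,h\ge0$ we have $V_j(c+h)\le V_j(c)+q_jh$.*

**Proof:** Take a solution attaining $V_j(c+h)$. Each unit of demand that it meets earns at most $q_j$. If it meets fewer than $h$ units in total, its profit is at most $q_jh$. Otherwise, cancelling $h$ units makes it feasible for capacity $c$ and loses at most $q_jh$. □

A *state* is a pair $(p,c)$, where $p$ is the profit earned so far and $c\ge0$ is the unused capacity. Its *successors at stage $j$* are the state $(p,c)$ itself and, if $c\ge r_j$, the state

$$
(p+q_jt,\; c-r_j-t),\qquad\text{where } t=\min\{d_j,\,c-r_j\}.
\tag{2}
$$

They correspond to the decisions $(z_j,x_j)=(0,0)$ and $(z_j,x_j)=(1,t)$.

**Lemma 2** *For $1\le j\le n$, every state $(p,c)$ has a successor $(p',c')$ at stage $j$ with*

$$p'+V_j(c')\ \ge\ p+V_{j-1}(c).$$

**Proof:** Take a solution $(z,x)$ attaining $V_{j-1}(c)$. If $z_j=0$, then $V_{j-1}(c)=V_j(c)$ and we choose $(p,c)$. If $z_j=1$, then $c\ge r_j$ and $x_j\le t$. Lemma 1 with $h=t-x_j$ gives

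$$
V_{j-1}(c)\ \le\ q_jx_j+V_j(c-r_j-x_j)\ \le\ q_jt+V_j(c-r_j-t),
$$

and we choose the state (2). □

### 3.2 The scheme

The algorithm is shown in Figure 1. At each stage it groups states of nearly equal profit, and keeps from each group one state with the most unused capacity.

> $K:=\lceil n/\varepsilon\rceil$ and $L_0:=\{(0,s)\}$.
>
> **for** $j:=1$ **to** $n$ **do**
>
> 1. Let $S_j$ be the list of all successors at stage $j$ of the states in $L_{j-1}$.
> 2. Let $P_j$ be the largest profit in $S_j$. Give each $(p,c)\in S_j$ the label $\lfloor Kp/P_j\rfloor$, or the label $0$ if $P_j=0$.
> 3. Form $L_j$ by keeping, for each label that occurs, one state with largest $c$.
>
> **return** the solution belonging to a state of largest profit in $L_n$.

Figure 1: The approximation scheme for a single node.

**Proposition 1** *For every instance of (1) and every rational $\varepsilon\in(0,1)$, the algorithm returns an integral feasible solution with profit at least $(1-\varepsilon)Z^{OPT}$. It uses $O(n^2/\varepsilon)$ arithmetic operations, on integers whose length is polynomial in the size of the input.*

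**Proof:** By construction, each state $(p,c)\in S_j$ belongs to an integral feasible solution of (1) that uses only subservices $1,\dots,j$, earns $p$ and leaves capacity $c$. Hence $P_j\le Z^{OPT}$, and the profits of two states with the same label differ by at most $Z^{OPT}/K$.

We claim that for $j=0,\dots,n$ the list $L_j$ contains a state $(p,c)$ with

$$
p+V_j(c)\ \ge\ \Bigl(1-\frac jK\Bigr)Z^{OPT}.
\tag{3}
$$

For $j=0$ the state $(0,s)$ qualifies. Suppose that $(p,c)\in L_{j-1}$ satisfies the claim for $j-1$. Let $(p',c')\in S_j$ be its successor from Lemma 2, and let $(p'',c'')\in L_j$ be the state kept for the label of $(p',c')$. Then $c''\ge c'$ and $p''\ge p'-Z^{OPT}/K$. Since $V_j$ is non-decreasing,

$$
p''+V_j(c'')\ \ge\ p'+V_j(c')-\frac{Z^{OPT}}K\ \ge\ p+V_{j-1}(c)-\frac{Z^{OPT}}K\ \ge\ \Bigl(1-\frac jK\Bigr)Z^{OPT}.
$$

This proves (3). As $V_n=0$ and $n/K\le\varepsilon$, the case $j=n$ is the asserted guarantee.

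The labels lie in $\{0,\dots,K\}$, so $|L_j|\le K+1$ and $|S_j|\le 2K+2$. With an array indexed by label, a stage takes $O(K)$ operations. Each state stores its last decision and a pointer to its predecessor, so the output is recovered in $O(n)$ steps. Including the initial sorting, the total is $O(n\log n+nK)=O(n^2/\varepsilon)$. Finally, every state has $c\le s$ and $Kp\le Kq_1s$, so all numbers have polynomial length. □

## 4 Concluding remarks

Proposition 1 is the single node approximation theorem of [2], with the same guarantee and running time. The normalizing assumptions A1–A3 of that paper were not needed.

The argument also gives the exact pseudo-polynomial algorithm of [2]. If each state is labelled by its profit $p$ itself, then $p''=p'$ in the proof above and nothing is lost. Each list $L_j$ then has at most $Z^{OPT}+1$ states, so an optimal solution is found in $O(n(Z^{OPT}+1))$ operations after sorting.

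We have treated a single node only. This restriction is essential: by [2, Section 4.4], the problem with two nodes has no fptas unless P = NP.
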